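# On the Approximation Complexity of Implicit Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a feedforward ReLU network must be in order to approximate, with uniform error $\varepsilon$, a layer defined by a fixed-point equation or an optimization problem. Instances include equilibrium models, quadratic programming layers and the Lasso. Unrolling a solver gives size proportional to $\log(1/\varepsilon)$. We show that this linear rate can be improved exponentially: for layers with rational data, size $\log\log(1/\varepsilon)$, times a polynomial in the length of the data, is enough. The result covers every continuous piecewise affine function with short rational coefficients that can be evaluated in polynomial time. We then determine the effect of weight sharing. If the network has $K$ distinct real parameters, the optimal size is $\log^{1/(K+1)}(1/\varepsilon)$, up to polynomial factors in the dimension and over an exponentially long range of $\log(1/\varepsilon)$. The lower bound holds for every architecture and for unbounded weights. Finally, for layers with random real weights, networks with a comparable number of parameters improve on unrolling at most polynomially over the same range.

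## 1 Introduction

Many models in machine learning contain a layer whose output is specified by an equation. Examples are equilibrium models (Bai et al., 2019; Winston & Kolter, 2020), optimization layers (Amos & Kolter, 2017) and sparse coding. Such a layer is often replaced by an explicit network, trained to imitate it (Gregor & LeCun, 2010). This network is free to use weights and connections that correspond to no classical solver. It is therefore natural to ask how fast its error can decrease with its size.

We answer this question for piecewise affine layers with rational data. Below we describe the setting and the two known constructions, then list our results and compare them with the literature.

**The implicit framework.** Our main example is the equilibrium layer

$$z(x)=\sigma\big(Az(x)+Bx+c\big),\qquad x\in\mathbb R^d,\quad z(x)\in\mathbb R^h, \tag{1}$$

where $\sigma(u)=\max\{u,0\}$ acts coordinatewise and $\|A\|_2<1$. Given a coordinate $f$ of $z$, we look for a small ReLU network $g$ such that

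$$\sup_{x\in[-1,1]^d}|g(x)-f(x)|\le\varepsilon. \tag{2}$$

There are two standard ways to obtain one.

1. *Unrolling.* The fixed-point iteration converges linearly, so it yields a network of size proportional to $\log(1/\varepsilon)$.
2. *Enumeration.* The function $f$ has at most $2^h$ affine pieces. Combining them with maxima and minima yields an exact network of size exponential in $h$ (Chen et al., 2022).

Newton's method suggests that $\log\log(1/\varepsilon)$ steps should suffice. However, it multiplies quantities that depend on the input, and a ReLU network needs $\Omega(\log(1/\varepsilon))$ units just to approximate $u\mapsto u^2$ (Liang & Srikant, 2017). To our knowledge, it was open whether ReLU networks can converge superlinearly to (1) while keeping a polynomial dependence on $h$.

**Contributions.** Write $D=\log_2(1/\varepsilon)$.

- For rational data, we construct networks satisfying (2) whose size is $\log D$ times a polynomial in the length of the data (Theorem 2.4). This is the quadratic rate of Newton's method, uniformly over the cube and without any nondegeneracy condition.
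- With only $K$ real parameters, shared arbitrarily, we obtain size $D^{1/(K+1)}$ up to lower order factors. We prove that this exponent is optimal for every $K\ge1$ (Corollary 2.8).
- For a layer with $n$ random real weights, every network with $O(n)$ parameters needs size $\min\{D,2^n\}^{\Omega(1)}/n$ (Theorem 2.9). In particular, exact representation with a comparable number of parameters takes exponential size.

**Related Work.** Linear rates for learned unrolled solvers in sparse recovery were proved by Chen et al. (2018), and Liu et al. (2019) gave a linear lower bound for that architecture. The superlinear rate of Chen et al. (2021) uses coefficients adapted to each input, so the resulting map is not a ReLU network. Telgarsky (2017) approximates division with size polynomial in $D$. Wu et al. (2024) separate equilibrium models from feedforward networks of limited depth, and Liu et al. (2025) characterize the maps that implicit models can express. None of these works gives a rate sublinear in $D$ for (2).

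Hertrich & Sering (2025) and Hertrich & Loho (2024) ask whether every efficiently computable continuous piecewise affine function has an exact ReLU network of polynomial size. See Black et al. (2026) and arXiv:2612.21167 for recent work on the related notion of virtual extension complexity. We return to this question in Section 2.3. Counting only the freely chosen parameters of a network is close to the viewpoint of Shen et al. (2022).

Our proofs use several existing ideas. The decomposition of the input is due to Frank & Tardos (1987), and bit extraction goes back to Bartlett et al. (1998). Medians of shifted networks appear in Lu et al. (2021), and our derandomization follows Adleman (1978) and Cucker et al. (1995). Algorithm 1 is a real counterpart of high-order lifting in computer algebra (Storjohann, 2003; Pauderis & Storjohann, 2012); what we add is that ReLU units execute it exactly. For the lower bounds, divisibility arguments have been used in proof complexity (Alekseev et al., 2020) and for networks with rational weights (Averkov et al., 2025). Theorem 2.9 makes the dimension count of Shoup & Smolensky (1997) quantitative.

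## 2 Theoretical Analysis

Section 2.1 contains the constructions and Section 2.2 the lower bounds. All proofs are in the appendix.

**Notations.** Logarithms are in base 2. A *network* is a directed acyclic graph with weighted, possibly parallel, edges. Its sources hold $x_1,\dots,x_d$ and the constant 1. Every other node takes the weighted sum of its predecessors and applies either $\sigma$ or the identity. One such node is the output. Hidden identity nodes are only a convenience, since $u=\sigma(u)-\sigma(-u)$.

The *size* $s$ is the number of edges, and the *depth* $L$ is the length of a longest path. A network *has $K$ parameters* if all its weights lie in $\{\pm1,\pm\theta_1,\dots,\pm\theta_K\}$ for some $\theta\in\mathbb R^K$. The architecture and $\theta$ may depend on both the target and $\varepsilon$. We set $D=\log(1/\varepsilon)$, with $D=\infty$ if $\varepsilon=0$.

The targets form a family $f_\lambda\colon\mathbb R^d\to\mathbb R$, where the binary string $\lambda$ encodes the data of the layer. Vector outputs are treated one coordinate at a time.

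**Assumption A.** There is a polynomially bounded integer $b=b(|\lambda|)$ such that, for every $\lambda$ in the family:

1. $f_\lambda$ is continuous and $d\le b$.
2. For every $x$, $f_\lambda(x)=(u_0+u_1x_1+\dots+u_dx_d)/k$ for some integers with $|u_i|\le2^b$ and $1\le k\le2^b$.
3. A fixed polynomial-time algorithm computes $f_\lambda(x)$ from $\lambda$ and $x\in\mathbb Q^d$.

Section 3 verifies this for (1) and other layers. We write $\mathrm{poly}(|\lambda|)$ for a polynomial that depends only on the family.

### 2.1 Upper Bounds

A ReLU network cannot multiply two real signals, but it can multiply a real signal by an integer whose bits are available. We say that a bit $\beta$ is *stored at scale* $t\ge0$ if some node holds $t\beta$. An integer is stored through the bits of its positive and negative parts.

**Lemma 2.1.** *Suppose a node holds $t\ge0$. The following operations can be performed exactly, with weights $\pm1$ and without the constant source.*

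1. *A Boolean circuit with $C$ gates can be applied to bits stored at scale $t$, using $O(C)$ edges.*
2. *A bit stored at a scale $t'\ge t$ can be brought to scale $t$, using $O(1)$ edges.*
3. *A signal $v\in[-t,t]$ can be multiplied by a $P$-bit integer stored at scale $t$, using $O(P)$ edges.*

The central step is division. Newton's iteration for $1/k$ multiplies the current estimate by its residual, whose bit length doubles at every step. Algorithm 1 reduces that residual modulo $k$, so its length stays bounded. The doubling of accuracy is carried by the fixed weights

$$\omega_i=2^{-2^i}.$$

> **Algorithm 1: Division with Short Residuals**
>
> 1. Given $t\ge0$ and an integer $k\ge1$, set $r_0=2\bmod k$ and $y_0=\omega_0\lfloor2/k\rfloor t$.
> 2. For $i=0,\dots,J-1$, compute
> $$e_i=\lfloor r_i^2/k\rfloor,\qquad r_{i+1}=r_i^2\bmod k,\qquad y_{i+1}=y_i+\omega_ir_iy_i+\omega_{i+1}e_it.$$

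The recursion for $y_i$ is linear, and its coefficients come from a separate recursion on short integers. Hence Lemma 2.1 applies.

**Proposition 2.2.** *For $P,J\ge1$ there is a network of size $J\,\mathrm{poly}(P)$, with weights in $\{\pm1,\omega_0,\dots,\omega_J\}$ and no constant source, with the following property. Given $t\ge0$ and $P$-bit integers $a$ and $k\ge1$ stored at scale $t$, it returns $y$ with*

$$|y-ta/k|\le t\,2^P\omega_J.$$

Next we reduce the evaluation of $f=f_\lambda$ at a real point to $d+1$ such divisions. Rounding $x$ would require about $D$ bits, which is too many. We use instead an exact decomposition whose cost does not depend on $\varepsilon$. Set

$$M=(d+1)2^{2b+1},\qquad \eta=\frac1{2M},\qquad Q=2^{(d+1)(d+2)}(4M)^{d+1},\qquad R=2MQ.$$

Define $F(u,x)=uf(x/u)$ for $u>0$, and $F(0,0)=0$.

> **Algorithm 2: Multiscale Decomposition**
>
> 1. Given $x\in[-1,1]^d$, set $\xi_0=(1,x)$ and $\pi_{-1}=0\in\mathbb Z^{d+1}$.
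> 2. For $j=0,1,\dots$, while $t_j:=\|\xi_j\|_\infty>0$, choose $q_j\in\{1,\dots,Q\}$ and $p_j\in\mathbb Z^{d+1}$ with
> $$\|q_j\xi_j/t_j-p_j\|_\infty\le\eta, \tag{3}$$
> and compute
> $$\xi_{j+1}=q_j\xi_j-t_jp_j,\qquad \pi_j=R\pi_{j-1}+p_j,\qquad \gamma_j=\frac{F(\pi_j)-RF(\pi_{j-1})}{q_0\cdots q_j}.$$

**Proposition 2.3.** *Let Assumption A hold. For any choices satisfying (3), Algorithm 2 is well defined and performs at most $d+1$ steps. Moreover, $1=t_0\ge t_1\ge\cdots$ and*

$$f(x)=\sum_jt_j\gamma_j.$$

Each $\gamma_j$ is a short rational number that depends only on steps $0,\dots,j$, so it can be computed at scale $t_j$. Combining the two propositions gives our first main result.

**Theorem 2.4 (Quadratic convergence).** *Let Assumption A hold. For every $\lambda$ and $\varepsilon\in(0,1/4]$, there is a network satisfying (2) for $f_\lambda$ whose size is at most*

$$\mathrm{poly}(|\lambda|)\,\log\log(1/\varepsilon).$$

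*All its weights are signed powers of two of modulus at most one.*

If fewer parameters are allowed, the weights $\omega_i$ have to be built as products.

**Theorem 2.5 (Upper bound with shared weights).** *In the same setting, for every $K\ge1$, there is a network with $K$ parameters satisfying (2) whose size is at most*

$$\mathrm{poly}(|\lambda|)\,K\,D^{1/(K+1)}\log D.$$

### 2.2 Lower Bounds

The hard instances are simple. For $\alpha\in[0,1/2]^d$ with $\|\alpha\|_2^2\le1/2$, the *star layer* is

$$z_0=\sigma\Big(1+\sum_{i=1}^d\alpha_iz_i\Big),\qquad z_i=\sigma(\alpha_iz_0+x_i)\quad(1\le i\le d),$$

with output $z_0$. It has the form (1), with $A$ symmetric and $\|A\|_2=\|\alpha\|_2$. For $x\in\{0,-1\}^d$, substitution shows that its fixed point is given by

$$z_0=\Big(1-\sum_{i:\,x_i=0}\alpha_i^2\Big)^{-1}, \tag{4}$$

with $z_i=\alpha_iz_0$ if $x_i=0$ and $z_i=0$ otherwise.

Let $f_n$ be the output of the star layer whose $3n$ weights are $2^{-2},\dots,2^{-n-1}$, each taken three times. Its contraction constant is below $1/2$. Set

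$$N=4^n,\qquad E=\min\{D,\;N-1\}.$$

The values (4) have exponentially many different denominators. In contrast, the values of an explicit network are polynomials in its parameters.

**Lemma 2.6.** *Let $g$ have size $s$, depth $L$, parameters $\theta\in\mathbb R^K$, and $\Pi$ paths from a source to the output. Then $\Pi+1\le\min\{2^s,(s+1)^L\}$. Moreover, there is a set of at most*

$$W=\min\Big\{\Pi+1,\binom{L+K}K\Big\}$$

*monomials of degree at most $L$, containing 1, with the following property. For every $x\in\{0,-1\}^d$ we have $g(x)=P_x(\theta)$, where $P_x$ is an integer combination of these monomials whose coefficients have $\ell_1$ norm at most $\Pi$.*

**Theorem 2.7 (Lower bound).** *Let $\varepsilon\in[0,1)$ and let $g$ satisfy (2) for $f_n$. In the notation of Lemma 2.6,*

$$W\log\big(4N(\Pi+1)\big)\ge E. \tag{5}$$

*In particular,*

$$(s+2n+2)^{\min\{K,L\}+1}\ge E. \tag{6}$$

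*If the weights are rational, and $\Delta$ is the product of their denominators over all edges, then also $\log\Delta\ge E-2n-2$.*

**Corollary 2.8 (Optimal rate).** *Let $K\ge1$ and $2\le D\le4^n-1$. The least size $s_K$ of a network with $K$ parameters satisfying (2) for $f_n$ obeys*

$$D^{1/(K+1)}-2n-2\;\le\;s_K\;\le\;\mathrm{poly}(n)\,D^{1/(K+1)},$$

*where the polynomial does not depend on $K$ or $\varepsilon$.*

Finally, we show that Theorem 2.5 needs rational data. Let $f_{n,\beta}$ be obtained from $f_n$ by appending $n$ further weights $\sqrt{\beta_1},\dots,\sqrt{\beta_n}$ to $\alpha$. Here the $\beta_i$ are independent and uniform on $[0,1/(4n)]$.

**Theorem 2.9 (Random real layers).** *With probability at least $1-2^{-n}$, the following holds simultaneously for all integers $\kappa,s\ge1$ and all $\varepsilon\in[0,1)$. If a network of size $s$ with $\kappa n$ parameters satisfies (2) for $f_{n,\beta}$, then*

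$$8(ns+2)^{4\kappa}\ge E.$$

### 2.3 Discussion

The best rate depends on which resource is counted. If it is the number of bits needed to write the weights as fractions, Theorem 2.7 shows that unrolling is optimal for $f_n$, up to a factor $\mathrm{poly}(n)$, throughout the range $D<4^n$. If it is the size, a single parameter chosen as a function of $\varepsilon$ already reduces $D$ to $\sqrt D$.

The double logarithm also appears in the lower bound. For $n\le D<4^n$, networks of size $\mathrm{poly}(n)$ exist with $\lceil\log D/\log n\rceil$ parameters, by Corollary 2.8. By (6), every network of polynomial size has $\min\{K,L\}+1=\Omega(\log D/\log n)$.

These results bear on the question of Hertrich & Sering (2025) in two ways. Theorem 2.4 gives polynomial size at error $2^{-2^{|\lambda|^c}}$, for any fixed $c$. On the other hand, $f_n$ can be evaluated in strongly polynomial time, by sorting the breakpoints of its scalar fixed-point equation. Yet no exact network for it has rational weights of polynomial total length. We do not settle the exact question for unrestricted real weights.

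The upper bounds concern representation. The polynomial factor is large, and evaluating the network still requires arithmetic with about $D$ bits.

## 3 Examples

We verify Assumption A for three families with rational data. In each case, item 3 holds because convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). Item 2 follows from Cramer's rule, applied to the linear systems indicated.

**Equilibrium Models.** Suppose the symmetric part of $I-A$ is positive definite. This covers $\|A\|_2<1$ and the monotone ReLU layers of Winston & Kolter (2020). Put $v=(I-A)z-Bx-c$. Then (1) is equivalent to $z\ge0$, $v\ge0$, $z^\top v=0$. This problem has a unique solution, which is Lipschitz in $x$ and minimizes the convex quadratic $z^\top v$ over $z,v\ge0$. On its support $S$, it solves $(I-A_{SS})z_S=(Bx+c)_S$. Thus the contraction constant enters Theorem 2.4 only through the length of the data.

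**Quadratic Programs and the Lasso.** Let $z(x)$ minimize $\frac12z^\top Hz-z^\top(Bx+c)$ over a fixed nonempty polyhedron, with $H\succ0$. It is Lipschitz in $x$ and solves the nonsingular KKT system of a linearly independent set of active constraints. Likewise, if $X$ has full column rank, the minimizer of $\frac12\|Xz-x\|_2^2+\mu\|z\|_1$ is Lipschitz in $x$. It solves $X_S^\top X_Sz_S=X_S^\top x-\mu\,\mathrm{sign}(z_S)$.

**Linear Programs.** Let $f(x)$ be the maximum of $z^\top Bx$ over a nonempty polytope given by inequalities. This function is continuous, and its pieces correspond to vertices, which solve nonsingular subsystems of the constraints. Hence Theorem 2.4 applies to the support function of every polytope with a short rational extended formulation that is bounded.

## 4 Conclusions

ReLU networks can converge quadratically to piecewise affine implicit layers with rational data. With $K$ shared parameters, the optimal dependence of the size on $\log(1/\varepsilon)$ has exponent exactly $1/(K+1)$. Two questions remain open. The first is whether the factor $\log\log(1/\varepsilon)$ can be removed when all real weights are allowed. The second is whether networks without weight sharing converge quadratically to layers with arbitrary real data.

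## References

- Adleman, L. Two theorems on random polynomial time. *FOCS*, 1978.
- Alekseev, Y., Grigoriev, D., Hirsch, E., and Tzameret, I. Semi-algebraic proofs, IPS lower bounds, and the τ-conjecture. *STOC*, 2020.
- Amos, B. and Kolter, J. Z. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.
- Averkov, G., Hojny, C., and Merkert, M. On the expressiveness of rational ReLU neural networks with bounded depth. *ICLR*, 2025.
- Bai, S., Kolter, J. Z., and Koltun, V. Deep equilibrium models. *NeurIPS*, 2019.
- Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- Black, A., Hertrich, C., Kober, S., and Loho, G. Two linear programs are better than one. arXiv:2610.15909, 2026.
- Chen, K.-L., Garudadri, H., and Rao, B. Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*, 2022.
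- Chen, X., Liu, J., Wang, Z., and Yin, W. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
- Chen, X., Liu, J., Wang, Z., and Yin, W. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021.
- Cucker, F., Karpinski, M., Koiran, P., Lickteig, T., and Werther, K. On real Turing machines that toss coins. *STOC*, 1995.
- Frank, A. and Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.
- Gregor, K. and LeCun, Y. Learning fast approximations of sparse coding. *ICML*, 2010.
- Hertrich, C. and Loho, G. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
- Hertrich, C. and Sering, L. ReLU neural networks of polynomial size for exact maximum flow computation. *Mathematical Programming*, 2025.
- Kozlov, M., Tarasov, S., and Khachiyan, L. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 1979.
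- Lenstra, A. K., Lenstra, H. W., and Lovász, L. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 1982.
- Liang, S. and Srikant, R. Why deep neural networks for function approximation? *ICLR*, 2017.
- Liu, J., Chen, X., Wang, Z., and Yin, W. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
- Liu, J., Ding, L., Osher, S., and Yin, W. Expressive power of implicit models: Rich equilibria and test-time scaling. arXiv:2510.03638, 2025.
- Lu, J., Shen, Z., Yang, H., and Zhang, S. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 2021.
- Nair, M. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 1982.
- Pauderis, C. and Storjohann, A. Deterministic unimodularity certification. *ISSAC*, 2012.
- Shen, Z., Yang, H., and Zhang, S. Deep network approximation in terms of intrinsic parameters. *ICML*, 2022.
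- Shoup, V. and Smolensky, R. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 1997.
- Storjohann, A. High-order lifting and integrality certification. *Journal of Symbolic Computation*, 2003.
- Telgarsky, M. Neural networks and rational functions. *ICML*, 2017.
- *Virtual extended formulations from efficient optimization.* arXiv:2612.21167, 2026.
- Winston, E. and Kolter, J. Z. Monotone operator equilibrium networks. *NeurIPS*, 2020.
- Wu, Z., Zhang, Y., Fang, C., and Lin, Z. Separation and bias of deep equilibrium models on expressivity and learning dynamics. *NeurIPS*, 2024.

# Appendix

Appendix A proves the upper bounds and Appendix B the lower bounds.

## A Proofs of the Results in Section 2.1

**Proof of Lemma 2.1.** On bits stored at scale $t$, negation is $t-u$ and conjunction is $\sigma(u+v-t)$. This proves item 1.

Minima are computed by $\min\{u,v\}=u-\sigma(u-v)$. Item 2 follows from $\min\{t'\beta,t\}=t\beta$.

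For $|v|\le t$ we have

$$\beta v=\min\{\sigma(v),t\beta\}-\min\{\sigma(-v),t\beta\}.$$

Combine these products by Horner's rule, doubling a signal with two parallel edges of weight 1. This proves item 3. ∎

Horner's rule also multiplies any signal by a fixed $P$-bit integer, using $O(P)$ edges of weight $\pm1$.

**Proof of Proposition 2.2.** By induction, $r_i=2^{2^i}\bmod k$. We claim that

$$y_i=\frac tk(1-\omega_ir_i). \tag{7}$$

For $i=0$ this follows from $\lfloor2/k\rfloor=(2-r_0)/k$. If it holds for $i$, then $\omega_i^2=\omega_{i+1}$ and $ke_i=r_i^2-r_{i+1}$ give

$$y_{i+1}=\frac tk(1-\omega_{i+1}r_i^2)+\frac tk\omega_{i+1}(r_i^2-r_{i+1})=\frac tk(1-\omega_{i+1}r_{i+1}).$$

Since $0\le r_i\le2^{2^i}$, equation (7) implies $0\le y_i\le t$.

Both $r_i$ and $e_i$ are smaller than $k$, so each step of the integer recursion has a Boolean circuit of size $\mathrm{poly}(P)$. By Lemma 2.1, the network computes these integers at scale $t$, and then the products $r_iy_i$, $e_it$ and $y=ay_J$. Finally, (7) gives

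$$|y-ta/k|=t|a|\omega_Jr_J/k\le t2^P\omega_J.\qquad∎$$

**Proof of Proposition 2.3.** Suppose a coordinate of $\xi_j/t_j$ lies in $\{0,\pm1\}$. The same coordinate of $q_j\xi_j/t_j-p_j$ is then an integer of modulus less than 1, so it vanishes. Hence the support of $\xi_{j+1}$ is strictly contained in that of $\xi_j$, and there are at most $d+1$ steps.

The same observation shows that the first coordinate of $p_0$ is $q_0$, and that of $p_j$ is zero for $j\ge1$. So the first coordinate of $\pi_j$ is positive and $F(\pi_j)$ is defined. From (3) we also get $t_{j+1}\le\eta t_j$ and $\|p_j\|_\infty\le Q$. Unwinding the recursion gives

$$\xi_0=\sum_j\frac{t_jp_j}{q_0\cdots q_j}. \tag{8}$$

Let $\varphi$ be a linear form whose coefficients are integers with $\ell_1$ norm at most $M$. Then

$$q_j\varphi(\xi_j)=t_j\varphi(p_j)+\varphi(\xi_{j+1}),\qquad|\varphi(\xi_{j+1})|\le t_j/2.$$

Since $\varphi(p_j)$ is an integer, $\varphi(\xi_0)$ has the sign of the first nonzero term of $\varphi(p_0),\varphi(p_1),\dots$, and it is zero if there is none. Next,

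$$\pi_j=\sum_{i\le j}R^{j-i}p_i,\qquad \frac{MQ}{R-1}<1.$$

So $\varphi(\pi_j)$ obeys the same sign rule for the sequence truncated at index $j$. Consequently, $\varphi(\pi_j)$ either vanishes or has the sign of $\varphi(\xi_0)$. The sign of $\varphi$ is therefore constant on the half-open segment $[\xi_0,\pi_j)$.

By Assumption A, $F$ is continuous on the half-space where the first coordinate is positive. At each point there, it agrees with one of the finitely many linear forms $\xi\mapsto u^\top\xi/k$ allowed by item 2. Let $\ell$ be one of them with $\ell(\xi_0)=F(\xi_0)$.

For any other such form $\ell'$, the difference $\ell'-\ell$ is a positive multiple of a form $\varphi$ as above. Thus, on $[\xi_0,\pi_j)$, the form $\ell'$ equals $\ell$ either everywhere or nowhere. The subset of this segment where $F=\ell$ is closed and nonempty. Its complement is also closed, being the finite union of the sets $\{F=\ell'\}$ over the forms of the second kind. Hence $F=\ell$ on the whole segment, and $F(\pi_j)=\ell(\pi_j)$ by continuity.

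It follows that $\gamma_j=\ell(p_j)/(q_0\cdots q_j)$. Applying $\ell$ to (8) proves the claim. ∎

To satisfy (3) we use the following result.

**Lemma A.1** (Lenstra et al., 1982, Proposition 1.39)**.** *There is a polynomial-time algorithm which, given $v\in\mathbb Q^m$ and a rational $\delta\in(0,1)$, returns $p\in\mathbb Z^m$ and an integer $q$ such that*

$$\|qv-p\|_\infty\le\delta,\qquad1\le q\le2^{m(m+1)/4}\delta^{-m}.$$

**Proof of Theorem 2.4.** We first build a random network that is accurate at each fixed input with probability at least $3/4$. We then take a median of independent copies. Set $G=4(d+1)^2$ and $\nu=\lceil\log(2Q/\eta)\rceil$.

*Step 1: extracting bits.* Let $|v|\le t$, and fix an offset $o\in\{0,\dots,G-1\}$. Start from $u=u^*:=G2^\nu(v+t)+ot$. For $i=\nu+1,\dots,0$, compute

$$w_i=\sigma\big(u-(2^iG-1)t\big)-\sigma\big(u-2^iGt\big),\qquad u\leftarrow u-2^iGw_i.$$

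Call this comparison *clean* if the first argument of $\sigma$ is nonpositive or the second is nonnegative. Then $w_i=0$ or $w_i=t$, respectively.

Suppose $t>0$, so that $0\le u^*<2^{\nu+2}Gt$. If all comparisons are clean, the procedure is binary long division. The $w_i$ then store at scale $t$ the integer $I=\lfloor u^*/(Gt)\rfloor$, which satisfies

$$|2^{-\nu}I-1-v/t|\le2^{-\nu}. \tag{9}$$

At the first comparison that is not clean, $u/t$ lies in $(2^iG-1,2^iG)$ and is congruent to $u^*/t$ modulo $G$. For fixed $v$ and $t$, this is possible for at most one offset $o$. If $t=0$, all comparisons are clean.

*Step 2: implementing Algorithm 2.* The network has blocks $j=0,\dots,d$, with independent uniform offsets $o_j$. Block $j$ receives $\xi_j$ and proceeds as follows.

- It computes $t_j=\|\xi_j\|_\infty$ and applies Step 1, with offset $o_j$, to every coordinate of $\xi_j$.
- It brings the bits extracted by the earlier blocks to scale $t_j$.
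- It simulates a Boolean circuit on all these bits. The circuit applies Lemma A.1, with $\delta=\eta/2$, to the rational approximations (9) of $\xi_0/t_0,\dots,\xi_j/t_j$. It outputs $q_j$, $p_j$ and integers $a_j$, $k_j\ge1$ with $\gamma_j=a_j/k_j$.
- It computes $\xi_{j+1}=q_j\xi_j-t_jp_j$ by item 3 of Lemma 2.1.

By Lemma A.1 and Assumption A, the circuit has polynomial size, and its outputs have at most $P=\mathrm{poly}(|\lambda|)$ bits. Hence the blocks together have size at most some $s_0=\mathrm{poly}(|\lambda|)$, and all their weights are $\pm1$.

Suppose all comparisons up to block $j$ are clean. If $t_j>0$, then (9) gives

$$\|q_j\xi_j/t_j-p_j\|_\infty\le\eta/2+Q2^{-\nu}\le\eta.$$

So, by induction, the blocks execute Algorithm 2. In particular the scales decrease, as item 2 of Lemma 2.1 requires. If $t_j=0$, then $\xi_j$ and the rescaled bits vanish, and this block and all later ones output zero.

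Fix $x$. The vector $\xi_j$ depends only on the earlier offsets. By Step 1, block $j$ therefore contains a comparison that is not clean with probability at most $(d+1)/G$. So the entire run is clean with probability at least $3/4$.

*Step 3: dividing.* Set $J=\lceil\log(D+P+d)\rceil$. Attach the network of Proposition 2.2 to $(t_j,a_j,k_j)$ in each block, and add the outputs. Blocks with $t_j=0$ contribute zero. By Proposition 2.3, on a clean run the result differs from $f(x)$ by at most

$$(d+1)2^P2^{-2^J}\le\varepsilon.$$

*Step 4: covering all inputs.* Let $\mathcal H$ be the set of affine forms on $\mathbb R^d$ with integer coefficients of modulus at most $2^{s_0}$. Call two inputs equivalent if every form in $\mathcal H$ has the same sign at both. By the standard count of the faces of a hyperplane arrangement, the number of classes is at most

$$(2|\mathcal H|+1)^d=2^{O(d^2s_0)}.$$

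Consider a network of size at most $s_0$ with weights $\pm1$. Once the signs at all earlier nodes are fixed, the sum entering a node is a form in $\mathcal H$, because at most $2^{s_0}$ paths reach it. By induction, equivalent inputs produce the same signs at all nodes. Whether a run is clean therefore depends only on the offsets and on the class of $x$.

Take an odd number $r$ of independent copies of the network. For a fixed class, Hoeffding's inequality shows that at least half of the runs fail to be clean with probability at most $e^{-r/8}$. For some $r=O(d^2s_0)$, a union bound gives a choice of offsets such that most runs are clean at every $x\in[-1,1]^d$.

The median of the $r$ outputs then satisfies (2). A sorting network computes it with $O(r^2)$ edges of weight $\pm1$. The total size is $J\,\mathrm{poly}(|\lambda|)\le\mathrm{poly}(|\lambda|)\log D$. ∎

**Proof of Theorem 2.5.** In the network just constructed, every weight other than $\pm1$ equals $2^{-m}$ for some $1\le m\le2^J$. Set

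$$T=\lceil2^{J/(K+1)}\rceil,\qquad\theta_l=2^{-T^l}\quad(1\le l\le K).$$

Since $\lceil m/T\rceil\le T^K$, we can write

$$m=\sum_{l=1}^Km_lT^l-e,\qquad0\le m_l\le T,\quad0\le e<T,$$

with integer $m_l$ and $e$. Thus $2^{-m}=2^e\prod_l\theta_l^{m_l}$. Replace each edge of weight $2^{-m}$ by a chain that performs these multiplications and $e$ doublings. The chain has at most $(K+2)T$ edges, and $T\le\mathrm{poly}(|\lambda|)D^{1/(K+1)}$. ∎

## B Proofs of the Results in Section 2.2

**Proof of Lemma 2.6.** A path is determined by its nonempty set of edges, and also by a sequence of at most $L$ edges. This gives the two bounds on $\Pi+1$.

At input $x$, call a ReLU node *off* if the sum entering it is nonpositive. Then $g(x)$ is a sum over the paths that avoid the off nodes. Each path contributes the value of its source, which lies in $\{0,\pm1\}$, times the product of its weights. That product is a signed monomial in $\theta$ of degree at most $L$. Take these monomials, over all paths, together with 1. ∎

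**Proof of Theorem 2.7.** By expansion in base 4, the subset sums of the squared weights of $f_n$ are the numbers $j/(4N)$ with $0\le j<N$. By (4), for every integer $k\in(3N,4N]$ there is a point $x_k\in\{0,-1\}^{3n}$ with

$$f_n(x_k)=4N/k.$$

The least common multiple $\Lambda$ of these $N$ consecutive integers is divisible by each of $1,\dots,N$. It satisfies

$$\Lambda\ge2^{N-1}. \tag{10}$$

Indeed, following Nair (1982), the positive number

$$\int_0^1u^j(1-u)^{N-1-j}\,du=\Big(N\binom{N-1}j\Big)^{-1}$$

is an integer combination of $1,1/2,\dots,1/N$, so it is at least $1/\Lambda$. Choosing the largest binomial coefficient gives (10).

Consider the integer polynomials

$$\delta_k=kP_{x_k}-4N.$$

By (2), $|\delta_k(\theta)|\le4N\varepsilon$. By Lemma 2.6, we may view each $\delta_k$ as a vector in $\mathbb Z^W$ of Euclidean norm at most $H=4N(\Pi+1)$. The constant polynomial $\mathbf1$ is a unit vector in the same space. Choose a basis $\delta_{k_1},\dots,\delta_{k_r}$ of the rational span of the $\delta_k$. We distinguish two cases.

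*Case 1: $\mathbf1$ belongs to the span.* Write $\mathbf1=\sum_ic_i\delta_{k_i}$. Restrict this identity to $r$ coordinates on which the basis has a nonzero determinant. That determinant is an integer, so Cramer's rule and Hadamard's inequality give $|c_i|\le H^{r-1}$. Evaluating the identity at $\theta$ yields

$$1\le rH^{r-1}\cdot4N\varepsilon\le H^W\varepsilon,$$

where we used $r\le W\le\Pi+1$. Hence $W\log H\ge D$.

*Case 2: $\mathbf1$ does not belong to the span.* Then $r+1\le W$, and the matrix $[\delta_{k_1},\dots,\delta_{k_r},\mathbf1]$ has $r+1$ rows with nonzero determinant. Let $\psi(v)$ be the determinant of the same rows of $[\delta_{k_1},\dots,\delta_{k_r},v]$.

The linear form $\psi$ has integer coefficients, vanishes on every $\delta_k$, and satisfies $0<|\psi(\mathbf1)|\le H^r$. Therefore

$$k\,\psi(P_{x_k})=4N\psi(\mathbf1)\qquad\text{for all }k.$$

So $\Lambda$ divides $4N\psi(\mathbf1)$. By (10), $2^{N-1}\le4NH^r\le H^W$, that is, $W\log H\ge N-1$.

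This proves (5). Inequality (6) follows from $W\le(s+1)^{\min\{K,L\}}$ and $\log H\le s+2n+2$.

Now suppose the weights are rational. A path uses each edge at most once, so $\Delta g(x_k)$ is an integer. If $g(x_k)\ne4N/k$ for some $k$, then $\varepsilon\ge1/(4N\Delta)$. Otherwise every $k$ divides $4N\Delta$, and (10) gives $4N\Delta\ge2^{N-1}$. In both cases $\log(4N\Delta)\ge E$. ∎

**Proof of Corollary 2.8.** The lower bound follows from (6). By Section 3, the functions $f_n$ satisfy Assumption A with $|\lambda|=\mathrm{poly}(n)$. Since $\log D\le2n$, Theorem 2.5 gives the upper bound when $K\le2n$. For larger $K$, use only $2n$ parameters and note that $D^{1/(2n+1)}\le2$. ∎

The last proof needs an anticoncentration bound. Set $\tau_j=1-j/(4N)$ for $0\le j<N$.

**Lemma B.1.** *Let $m\le N$, $c\in\mathbb R^m$ and $\rho\in(0,1]$, and let $\beta$ be uniform on $[0,1/(4n)]$. With probability at least $1-8nm\rho$,*

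$$\Big|\sum_{j=0}^{m-1}\frac{c_j}{\tau_j-\beta}\Big|\ge\Big(\frac\rho{8N}\Big)^m\|c\|_\infty.$$

**Proof.** We may assume $c\ne0$. Let

$$U(u)=\sum_jc_j\prod_{l\ne j}(\tau_l-u).$$

Since $0<\tau_l-\beta\le1$, the left-hand side of the claim is at least $|U(\beta)|$. Choose $j$ with $|c_j|=\|c\|_\infty$. Then $|U(\tau_j)|\ge(4N)^{-m}\|c\|_\infty$.

The polynomial $U$ has fewer than $m$ complex roots. With probability at least $1-8nm\rho$, every root $\zeta$ satisfies $|\beta-\zeta|\ge\rho$. In that case

$$|\tau_j-\zeta|\le1+|\beta-\zeta|\le\frac2\rho|\beta-\zeta|.$$

Multiplying over the roots gives $|U(\beta)|\ge(\rho/2)^m|U(\tau_j)|$. ∎

**Proof of Theorem 2.9.** Fix $\kappa$ and $s$, and set $m=(ns+1)^\kappa+1$. Then

$$\kappa ns+2\le m\le(ns+2)^\kappa.$$

If $m>N$ the conclusion is immediate, so assume $m\le N$. By (4), for $1\le i\le n$ and $0\le j<m$ there are points $x_{ij}\in\{0,-1\}^{4n}$, independent of $\beta$, with

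$$y_{ij}:=f_{n,\beta}(x_{ij})=\frac1{\tau_j-\beta_i}\in[1,2].$$

*Step 1: counting networks.* By Lemma 2.6, a network gives an array of polynomials $P_{ij}=P_{x_{ij}}$, of degree at most $s$ in $\kappa n$ variables. The array is determined by the graph, the formal labels $\pm1,\pm\theta_l$ of its edges, and the sets of off nodes at the $nm$ points. There are at most $s$ nodes besides the sources, and we number them with the output first. So the number of possible arrays is at most

$$\big((4n+1+s)\,s\,(2\kappa n+2)\big)^s\,2^{snm}\le(10m^3)^s2^{snm}\le2^{4m^2}.$$

*Step 2: a relation satisfied by the network.* Fix an array. The $m^n$ products $\prod_iP_{ij_i}$ have degree at most $ns$, so they lie in a space of dimension at most $(ns+1)^{\kappa n}<m^n$. Hence there is a real tensor $c$, depending only on the array, such that $\|c\|_\infty=1$ and

$$\Psi(Y)=\sum_{j_1,\dots,j_n}c_{j_1\dots j_n}\prod_{i=1}^nY_{ij_i}$$

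vanishes at $Y=(P_{ij}(\theta))$ for every $\theta$.

*Step 3: the layer violates the relation.* Set $\rho=2^{-6m^2}$. We evaluate $\Psi(y)$ by contracting the indices of $c$ one at a time. At step $i$, condition on $\beta_1,\dots,\beta_{i-1}$. Apply Lemma B.1 to a fibre, in the direction $j_i$, that contains a largest entry of the current tensor.

Since $8N\le2^{m^2}$, except with probability $8nm\rho$ the new tensor has sup norm at least $2^{-7m^3}$ times that of the old one. After $n\le m$ steps we obtain

$$|\Psi(y)|\ge2^{-7m^4}, \tag{11}$$

except with probability $8n^2m\rho\le2^{-5m^2}$.

By Step 1, inequality (11) holds for all arrays except with probability $2^{-m^2}$. Summing over $\kappa$ and $s$, the total failure probability is at most

$$\sum_{\kappa,s\ge1}2^{-(\kappa ns+2)^2}\le2^{-n}.$$

*Step 4: conclusion.* Outside this event, let $g$ satisfy (2), and let $\Psi$ correspond to its array. The values $g(x_{ij})$ lie in $[0,3]$, are within $\varepsilon$ of $y_{ij}$, and form a zero of $\Psi$. Therefore

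$$|\Psi(y)|\le m^nn3^{n-1}\varepsilon\le2^{m^4}\varepsilon.$$

Together with (11), this gives $E\le D\le8m^4\le8(ns+2)^{4\kappa}$. ∎
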